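# The value of a local shape restriction in inverse regression models with convolution-type operator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deconvolution in Gaussian white noise of level $\varepsilon$ when the regression function lies in an $L^2$-ball and is known to be increasing or convex on one interval only. Let the kernel have Fourier transform $e^{-Q}$. For convex $Q$ of polynomial growth, we determine the minimal expected length of an honest confidence interval up to a power of $\log(1/\varepsilon)$. The result holds at every function in the open ball which is piecewise polynomial on the interval, and at every point other than a knot. The length is $e^{-U(x)}$, where $U$ solves a planar obstacle problem determined by the set on which the function is flat. One confidence band attains it without knowledge of that set.

For a second class of kernels, which contains all normal scale mixtures, we find a closed formula at the midpoint for flat functions and intervals of any length. It yields a sharp critical half-length for the parametric rate, which is $(2/\pi)\sqrt{2\log(1/\varepsilon)}$ for the standard Gaussian kernel.

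Without the norm bound, a local restriction gives no interval of finite expected length if $\int_1^\infty Q(\omega)\omega^{-2}d\omega=\infty$. If this integral converges and $Q$ is concave, ignorance of the function outside the interval costs only a constant factor in the noise level.

*Key words:* Confidence intervals, convexity, deconvolution, harmonic measure, monotonicity, shape restrictions, telegraph equation

## 1 Introduction

Our data come from the indirect regression model in white noise

$$dY(t)=(K\theta)(t)\,dt+\varepsilon\,dW(t),\qquad t\in\mathbb R, \tag{1}$$

where $K\theta=\Psi*\theta$, the kernel $\Psi$ and the noise level $\varepsilon\in(0,1)$ are known, and $\theta\in L^2(\mathbb R)$ is unknown. This is the continuous counterpart of the model of Birke and Bissantz (2007), with $\varepsilon^2$ in place of their $\sigma^2/(na_n)$. We write $\Phi_f(\omega)=\int e^{i\omega t}f(t)\,dt$. Unless stated otherwise,

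$$\Phi_\Psi=e^{-Q}, \tag{2}$$

where $Q$ is even and continuous, $Q(0)=0$, and $Q$ is nondecreasing and unbounded on $[0,\infty)$. We put $L=\log(1/\varepsilon)$ and let $\Omega>0$ be the first frequency with $Q(\Omega)=L$.

Birke and Bissantz (2007) obtain increasing and convex estimates by rearranging a spectral estimate. They stress that the shape need only be known on a compact interval. Their theory covers ordinary smooth kernels and strictly increasing or strictly convex functions, where the restriction does not change the limit distribution. Their application, however, has a Gaussian point-spread function, and it is motivated by the question whether the luminosity profile of a galaxy flattens near its centre. This leaves open what local shape information is worth. It should help most where $\theta$ is flat, but the blur also carries signal into the interval from a region where no shape is known.

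Under smoothness assumptions of finite order, supersmooth kernels permit only logarithmic rates (Fan, 1991). Shape restricted deconvolution has been studied by van Es, Jongbloed and van Zuijlen (1998), Jongbloed and van der Meulen (2009) and Anevski (2026). There the restriction holds on the whole domain and the kernel is a decreasing density. Schmidt-Hieber, Munk and Dümbgen (2013) detect local shape features for ordinary smooth kernels. Chetverikov and Wilhelm (2017) show that global monotonicity strongly regularizes an inverse problem near constant functions, and Wu and Yang (2020) obtain polynomial rates for finite Gaussian mixtures. For direct observations, Cai, Low and Xia (2013) find the shortest honest confidence interval, up to a constant, at each monotone or convex function. We adopt their benchmark. To our knowledge it has not been determined for supersmooth kernels under a local restriction.

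We prove three results.

1. **A fixed interval.** For convex $Q$ of polynomial growth, Theorem 1 identifies the benchmark, up to a power of $L$, at piecewise regular functions and away from their knots. On flat stretches the rate is a power of $\varepsilon$ for the Cauchy kernel, with a harmonic measure as exponent. For the Gaussian kernel it has the form $\exp(-c(x)\sqrt L)$.
2. **The length of the interval.** If $Q(\sqrt t)$ is concave in $t$, Theorem 2 gives nonasymptotic bounds at the midpoint for flat functions. When $\int_1^\infty Q(\omega)\omega^{-2}d\omega$ diverges, the parametric rate sets in at the half-length
$$R=\frac2\pi\int_1^\infty\frac{\min\{Q(\omega),L\}}{\omega^2}\,d\omega , \tag{3}$$
and the constant $2/\pi$ is sharp.
3. **No bound outside the interval.** The first two results assume a bound on the $L^2$-norm of $\theta$. Theorem 3 shows that some bound is indispensable if the integral diverges. For ordinary smooth kernels, on the other hand, a local restriction is as good as knowing $\theta$ outside the interval, up to a constant factor in $\varepsilon$ and at every $\theta$.

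Several of our tools are classical. The band is a strict bound in the sense of Hengartner and Stark (1995), and the lower bounds use the duality between moduli of continuity and linear estimators (Donoho, 1994). Counting sign changes belongs to the theory of Tchebycheff systems (Karlin and Studden, 1966). Harmonic measure is known to govern the stability of analytic continuation (see Trefethen, 2020). The logarithmic integral and the use of subharmonic envelopes go back to Paley, Wiener, Ingham and Beurling (see Koosis, 1988, 1992). The extremal kernel in Theorem 2, which we construct from a telegraph equation with variable damping, appears to be new.

Section 2 introduces the benchmark and the obstacle problem. Sections 3, 4 and 5 contain the three results, and section 6 returns to luminosity profiles. All proofs are in the appendix.

## 2 Shape classes and subharmonic envelopes

Let $I=(-d,d)$. We take $r=1$ for increasing and $r=2$ for convex functions, write $\|\cdot\|$ for the $L^2(\mathbb R)$-norm, and define

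$$\Theta=\{\theta:\ \|\theta\|\le1,\ \ \mu_\theta:=\theta^{(r)}\text{ is a nonnegative measure on }I\}.$$

On $I$ we use the right-continuous version of $\theta$. Any other radius of the ball reduces to 1 by rescaling $\varepsilon$.

Fix $\alpha\in(0,1/2)$. A possibly randomized confidence interval for $\theta(x)$ is *honest* if its coverage is at least $1-\alpha$ throughout $\Theta$. Our benchmark is

$$\ell(\theta,x)=\inf\{\mathrm E_\theta|\mathcal I|:\ \mathcal I\text{ is honest}\}.$$

The interval in this infimum may be tailored to $\theta$.

Call $F\subset I$ *admissible* if it is a finite union of open intervals with disjoint closures, and put $F^c=\mathbb R\setminus F$. We say that $\theta$ is *flat on $F$* if the restriction of $\mu_\theta$ to $F$ consists of finitely many atoms, called knots. Thus $\theta$ is a step function on $F$ for $r=1$ and piecewise linear on $F$ for $r=2$.

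Define

$$S(y)=\max_{0\le\omega\le\Omega}\{L-Q(\omega)+\omega|y|\}$$

and, for $z\in\mathbb C$,

$$U_F(z)=\sup\{u(z):\ u\text{ subharmonic on }\mathbb C,\ \ u\le S(\operatorname{Im}\,\cdot\,),\ \ u\le0\text{ on }F^c\}. \tag{4}$$

The first constraint describes the growth of those band-limited test functions $w$ for which $\int w\theta$ can be estimated with bounded variance. The second requires $w$ to stay bounded where the shape restriction gives no control. On the real line $0\le U_F\le L$, and $U_F$ vanishes on $F^c$.

## 3 Increasing and convex estimators on a fixed interval

For $f\in L^2$ write $Y(f)=\int f\,dY$. With $f_u(t)=\int_0^ue^{i\omega t}d\omega$, let

$$\Delta(g)=\sup_{0\le u\le\Omega}\Big|Y(f_u)-\int_0^ue^{-Q}\Phi_g\,d\omega\Big|.$$

The real and imaginary parts of $\pi^{-1/2}\int f_u\,dW$ are independent standard Brownian motions in $u$. Let $q_\alpha$ be the $(1-\alpha)$-quantile of the maximal modulus of a planar Brownian motion on $[0,1]$. Then

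$$\mathcal C=\{g\in\Theta:\ \Delta(g)\le q_\alpha\varepsilon\sqrt{\pi\Omega}\}$$

contains $\theta$ with probability $1-\alpha$. The intervals

$$\mathcal I(x)=\Big[\inf_{g\in\mathcal C}g(x),\ \sup_{g\in\mathcal C}g(x)\Big],\qquad x\in I,$$

taken to be empty if $\mathcal C$ is empty, therefore form an honest simultaneous band. As a shape restricted estimator we use any measurable $\hat\theta\in\Theta$ with $\Delta(\hat\theta)\le\inf_\Theta\Delta+\varepsilon$. Neither procedure requires a choice of bandwidth or any knowledge of where $\theta$ is flat.

**Theorem 1** *Let $Q$ be convex with $Q(\omega)=O(|\omega|^p)$ as $|\omega|\to\infty$, for some $p$. Fix $d$, $\theta\in\Theta$, an admissible set $F$ and $x\in I$. There is a constant $C$, not depending on $\varepsilon$, such that the following holds for all sufficiently small $\varepsilon$.*

*(i) If $\theta$ is flat on $F$ and $x$ is not one of its knots in $F$, then*
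$$\mathrm E_\theta|\mathcal I(x)|+\mathrm E_\theta|\hat\theta(x)-\theta(x)|\le L^{C}e^{-U_F(x)}.$$

*(ii) If $\|\theta\|<1$ and $\mu_\theta(dt)\ge|P_0(t)|\,dt$ on $I\setminus F$ for some nonzero polynomial $P_0$, then*
$$\ell(\theta,x)\ge L^{-C}e^{-U_F(x)}.$$

If $\theta$ is piecewise polynomial on $I$ and $\|\theta\|<1$, both parts apply with the same $F$. It is the interior of the union of the closed pieces on which $\theta$ has degree less than $r$. With $F=I$, part (ii) applies to every $\theta\in\Theta$ with $\|\theta\|<1$.

We write $a\approx b$ if $L^{-C}\le a/b\le L^C$ for some $C$ and all small $\varepsilon$.

**Corollary 1** *Let $\theta$, $F$ and $x$ satisfy the assumptions of both parts of Theorem 1.*

*(i) For the Cauchy kernel, $Q(\omega)=\tau|\omega|$, we have $\ell(\theta,x)\approx\varepsilon^{H_F(x)}$. Here $H_F(x)$ is the probability that planar Brownian motion started at $x$ reaches $|\operatorname{Im}z|=\tau$ before it hits $F^c$. In particular,*
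$$H_I(x)=\frac2\pi\arccos\frac{\cosh(\pi x/2\tau)}{\cosh(\pi d/2\tau)}. \tag{5}$$

*(ii) For the Gaussian kernel, $Q(\omega)=\tau^2\omega^2/2$, we have*
$$\ell(\theta,x)\approx\exp\big(-m_F(x)\sqrt{2L}/\tau\big).$$
*Here the Martin function $m_F$ is the supremum of all subharmonic $u$ with $u\le0$ on $F^c$ and $u(z)\le|\operatorname{Im}z|+O(1)$. In particular, $m_I(x)=\sqrt{d^2-x^2}$.*

**Remark 1** The exponent depends on $\theta$ and $I$ only through $F$. This has three consequences.

- A region where the shape is unknown costs as much as a region where the restriction holds strictly.
- Finitely many jumps or kinks away from $x$ do not affect the exponent.
- Distant flat stretches help. For $x\in F$, adding any further interval to $F$ strictly increases $H_F(x)$, and the band realizes this gain automatically.

At points outside $F$ the theorem says only that the rate is no faster than logarithmic.

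## 4 The critical length of the interval

We now let $d$ be arbitrary and assume that

$$t\mapsto Q(\sqrt t)\ \text{ is concave on }[0,\infty). \tag{6}$$

Since Laplace transforms are log-convex, (6) holds for all normal scale mixtures. Examples are the Gaussian, Laplace, Student and symmetric stable densities.

Put $Q_L=\min\{Q,L\}$ and define

$$s(u)=\frac2\pi\int_u^\infty\frac{Q_L'(\omega)}{\sqrt{\omega^2-u^2}}\,d\omega,\qquad \Lambda(d)=\int_0^\infty\big(s(u)-d\big)_+\,du. \tag{7}$$

Under (6) the Abel transform $s$ is nonincreasing (Lemma 3). Its generalized inverse is $b(t)=|\{u>0:s(u)>t\}|\le\Omega$.

For $\delta\in(0,1)$ put $D=(1-\delta)d$, $t_0=\delta d/6$ and $T=D+t_0$. Let $a(t)=0$ on $[0,t_0]$ and $a(t)=b(T-t)$ on $(t_0,T]$. Solve

$$z_\omega''+2a(t)z_\omega'+\omega^2z_\omega=0,\qquad z_\omega(0)=0,\quad z_\omega'(0)=1, \tag{8}$$

and define a kernel $\chi$ by

$$\Phi_\chi(\omega)=\frac{z_\omega(T)}{z_0(T)}\Big(\frac{\sin\omega t_0}{\omega t_0}\Big)^4. \tag{9}$$

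Equation (8) is the Fourier transform of the telegraph equation for a particle which moves at unit speed and reverses its direction at rate $a(t)$ (cf. Kac, 1974). We show that $\chi$ is a symmetric unimodal probability density with support in $I$. A constant rate would give the Kaiser window (Kaiser and Schafer, 1980). The variable rate makes $\Phi_\chi$ decay like $e^{-Q_L}$. The representation of $Q_L$ behind it is analogous to that of an external field in Buyarov and Rakhmanov (1999).

For a test function $w$, let $w_\Omega$ be its part with frequencies in $[-\Omega,\Omega]$. Put

$$\tilde Y(w)=Y(K^{-1}w_\Omega),\qquad \|w\|_*=\frac{\varepsilon}{\sqrt{2\pi}}\,\|\Phi_we^{Q_L}\|,\qquad \chi_r=(-d)^r\chi^{(r)}.$$

Then $\tilde Y(\chi)$ is a deconvolution kernel estimator of $\theta(0)$, and $\tilde Y(\chi_r)$ estimates a bound for its smoothing bias. Our interval is

$$\mathcal I_0=\tilde Y(\chi)\pm\Big(\tilde Y(\chi_r)+\sqrt{2/\alpha}\,\big(\|\chi\|_*+\|\chi_r\|_*\big)\Big)_+ .$$

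**Theorem 2** *Assume (6). There are constants $c,C>0$, depending only on $\alpha$, such that the following holds for all $d>0$ and $\varepsilon,\delta\in(0,1)$.*

*(i) The interval $\mathcal I_0$ is honest, and for every $\theta\in\Theta$*
$$\mathrm E_\theta|\mathcal I_0|\le 2d^r\int\chi\,d\mu_\theta+C\delta^{-4}\frac{\varepsilon}{\sqrt d}\,e^{\Lambda((1-\delta)d)}.$$

*(ii) For every $\theta\in\Theta$ with $\|\theta\|\le1/2$,*
$$\ell(\theta,0)\ge c\,\frac{\varepsilon}{\sqrt d}\,e^{\Lambda(d)}.$$

*If $\mu_\theta=0$, $L\ge2$ and $\delta=1/L$, the two bounds differ by a factor of at most a constant times $L^4$.*

The quantity $\varepsilon/\sqrt d$ is the accuracy available if $\theta$ is known to be constant on $I$ and there is no blur. The next result shows when it can be reached.

**Corollary 2** *Assume (6) and $\int_1^\infty Q(\omega)\omega^{-2}d\omega=\infty$, and let $R$ be given by (3). Fix $\eta\in(0,1)$ and let $\varepsilon\to0$. Both $d$ and $\theta\in\Theta$ may depend on $\varepsilon$, subject to $\|\theta\|\le1/2$.*

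*(i) If $d\ge(1+\eta)R$ and $\mu_\theta=0$, then $\ell(\theta,0)$ is of exact order $\varepsilon/\sqrt d$.*

*(ii) If $d\le(1-\eta)R$, then $\ell(\theta,0)/\varepsilon\to\infty$.*

*(iii) For $Q(\omega)=\tau^2\omega^2/2$ we have $R=R_0+O(1)$ with $R_0=(2\tau/\pi)\sqrt{2L}$. If $d=\vartheta R_0$ with fixed $\vartheta\in(0,1]$ and $\mu_\theta=0$, then*
$$\ell(\theta,0)\approx\varepsilon^{\frac2\pi\left(\arcsin\vartheta+\vartheta\sqrt{1-\vartheta^2}\right)}.$$

For the Cauchy kernel, (3) gives $R\sim(2\tau/\pi)\log\log(1/\varepsilon)$.

**Remark 2** The alternative in the proof of Theorem 2(ii) differs from $\theta$ by a constant on $I$. At the midpoint of a constant function, monotonicity is therefore worth as much as knowing that $\theta$ is constant on $I$, up to a power of $L$. This fails at the other points in the examples of Corollary 1, because $H_I$ and $m_I$ decrease strictly in $|x|$.

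## 5 Regression functions without a norm bound

Let $\Theta_\infty$ be the set of all $\theta\in L^2$ with $\mu_\theta\ge0$ on $I$, and let $\ell_\infty$ be the benchmark for intervals which are honest over $\Theta_\infty$. In this section $Q$ need not be unbounded. We also weaken (2) to the requirement that $|\Phi_\Psi|e^{Q}$ be bounded away from $0$ and $\infty$. The kernels of Birke and Bissantz (2007) then correspond to $Q(\omega)=\beta\log(1+|\omega|)$.

**Theorem 3** *(i) If $\int_1^\infty Q(\omega)\omega^{-2}d\omega=\infty$, then $\ell_\infty(\theta,x)=\infty$ for all $\theta\in\Theta_\infty$, $x\in I$ and $\varepsilon$.*

*(ii) Suppose that the integral is finite and that $Q$ is concave on $[0,\infty)$. For every $d'\in(0,d)$ there are a linear map $\mathcal T$ and a constant $C_0$, neither depending on $\varepsilon$, with the following properties. For all $\theta,\theta_0\in\Theta_\infty$ the function*
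$$\tilde\theta=\theta_0+\mathcal T(\theta-\theta_0)$$
*belongs to $\Theta_\infty$, equals $\theta$ on $(-d',d')$ and equals $\theta_0$ outside $I$. Moreover, from $Y$, $\theta_0$ and independent noise one can generate an exact observation of model (1) with regression function $\tilde\theta$ and noise level $C_0\varepsilon$.*

**Remark 3** With $\theta_0=0$, part (ii) transfers every procedure for shape restricted functions supported in $I$ to functions which are arbitrary outside $I$.

The map $\theta\mapsto\tilde\theta$ also fixes $\theta_0$. Hence, for every $\theta_0$ and $|x|<d'$, the length $\ell_\infty(\theta_0,x)$ is at most the benchmark of a statistician who knows the regression function outside $I$ and observes at noise level $C_0\varepsilon$.

## 6 Flat stretches of luminosity profiles

For ordinary smooth kernels, Theorem 3 gives strong support to the view of Birke and Bissantz (2007) that shape information on a compact interval suffices. For a Gaussian point-spread function the conclusion is different. Some bound outside the interval is necessary, and the accuracy on a flat stretch depends on its width.

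By Corollary 2 the critical half-length grows slowly with the signal-to-noise ratio. One has $R_0=2.37\tau$ for $1/\varepsilon=10^3$, which is about one full width at half maximum, and $R_0=3.35\tau$ for $1/\varepsilon=10^6$. At half the critical length the exponent of $\varepsilon$ drops from $1$ to $0.61$. These figures are only a guide, since they ignore logarithmic factors. Our theorems concern the one-dimensional model (1), and we have not treated pixelated images or Poisson noise.

## 7 Appendix

Constants $c,C$ may change from line to line and never depend on $\varepsilon$. For the basic facts on subharmonic functions we refer to Ransford (1995). The first lemma is standard (cf. Cai, Low and Xia, 2013).

**Lemma 1** *If $\theta,g\in\Theta$ and $\|K(g-\theta)\|\le\varepsilon$, then $\ell(\theta,x)\ge0.15\,|g(x)-\theta(x)|$. The same holds for $\Theta_\infty$ and $\ell_\infty$.*

**Proof.** For $t\in[0,1]$ the function $g_t=\theta+t(g-\theta)$ lies in the class. An honest interval contains $g_t(x)$ with probability at least $1/2$ under $g_t$. By the Neyman–Pearson lemma it does so with probability at least $P(\mathcal N(0,1)>1)\ge0.15$ under $\theta$. Now integrate over $t$. □

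**Lemma 2** *Let $L\ge1$ and let $J$ be a closed interval of length $\kappa\le1$. Let $w$ be entire with $|w|\le e^{C_1L}$ on the disc of radius 2 about the midpoint of $J$. If $M=\max_J|w|\ge1$, then $|w|\ge M/4$ on a subinterval of $J$ of length $cL^{-2}$, where $c=c(\kappa,C_1)$.*

**Proof.** By Cauchy's estimates, a Taylor polynomial $w_N$ of degree $N=O(L)$ approximates $w$ on $J$ within $1/8$. Markov's inequality gives $\max_J|w_N'|\le2N^2\kappa^{-1}\max_J|w_N|$. Hence $|w_N|\ge\frac12\max_J|w_N|\ge7M/16$ on a subinterval of length $\kappa/(4N^2)$. □

**Proof of Theorem 1.** Write $U=U_F$. Convexity gives $\Omega\le CL$, and the Lipschitz constant of $Q$ on $[0,\Omega+1]$ is at most $Q(\Omega+2)\le CL^p$. The function $S$ has Lipschitz constant $\Omega$ and satisfies $\Omega|y|\le S(y)\le L+\Omega|y|$.

Choose $\kappa\in(0,1]$ such that every $t\in F^c$ is an endpoint of an interval of length $\kappa$ in $F^c$. Any competitor $u$ in (4) is at most $L+\Omega$ on the disc of radius $\kappa$ about $t$, and at most $0$ on one radius of this disc. The harmonic measure of the circle in the slit disc is $O(|z-t|^{1/2})$. Therefore

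$$U(z)\le CL\,|z-t|^{1/2},\qquad t\in F^c,\quad |z-t|\le\kappa. \tag{10}$$

The upper semicontinuous regularization of $U$ is thus itself a competitor, so $U$ is subharmonic.

*Part (i), step 1: a consequence of the shape.* Let $h$ be increasing or convex on a neighbourhood of $[x-\kappa,x+\kappa]$. We claim that there are $J\in\{[x-\kappa,x],[x,x+\kappa]\}$ and $t_*\in J$ with

$$|h(t)|\ge|h(x)|\,|t-t_*|/\kappa,\qquad t\in J. \tag{11}$$

If $h$ is increasing, or convex with $h(x)\ge0$, then $|h|\ge|h(x)|$ on one side of $x$. If $h$ is convex and $h(x)<0$, take $J=[x,x+\kappa]$. Let $t_*$ be the zero of $h$ in $J$, or $x+\kappa$ if there is none. Comparison with the line through $(x,h(x))$ and $(t_*,0)$ proves (11).

In particular $|g(x)|\le C$ for all $g\in\Theta$. This proves (i) for $x\notin F$, where $U(x)=0$. From now on let $x\in F$, and decrease $\kappa$ so that $[x-\kappa,x+\kappa]$ lies in $F$ and contains no knot. Let $k$ be the number of intervals which remain when the knots are removed from $F$.

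*Step 2: a nonnegative test function.* We use the following case of the theorem of Ohsawa and Takegoshi (1987); see Demailly (2000). If $U$ is subharmonic on $\mathbb C$ and $U(x)>-\infty$, there is an entire function $f$ with $f(x)=1$ and

$$\int_{\mathbb C}\frac{|f(z)|^2e^{-U(z)}}{(1+|z-x|^2)^2}\le Ce^{-U(x)},$$

where the integral is with respect to area and $C$ is absolute. The mean value inequality on discs of radius $L^{-2}$ gives

$$|f(z)|^2\le CL^4(1+|z|)^4e^{S(\operatorname{Im}z)-U(x)}.$$

By (10), the term $S(\operatorname{Im}z)$ can be omitted for $z\in F^c$.

Put $\varrho=L^{-p-1}$, fix an integer $N$ with $2N\ge3k+8$, and define

$$V(z)=f(z)\overline{f(\bar z)}\Big(\frac{\sin\varrho(z-x)}{\varrho(z-x)}\Big)^{2N}.$$

Then $V\ge0$ on $\mathbb R$ and $V(x)=1$. Let $P$ be any monic polynomial of degree at most $3k$ with all zeros in $[-d,d]$, and put $w=PV$. Uniformly in $P$,

$$|w(t+iy)|\le L^C(1+|t|)^{-4}e^{S(y)+2N\varrho|y|-U(x)},\qquad \|w1_{F^c}\|\le L^Ce^{-U(x)}. \tag{12}$$

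For $\omega\ge0$, shift the contour in the Fourier integrals of $w(t)$ and $tw(t)$ to height $y\ge0$. This gives

$$|\Phi_w(\omega)|+|\Phi_w'(\omega)|\le L^C\exp\{S(y)-(\omega-2N\varrho)y-U(x)\}.$$

Since $Q$ is convex, $\inf_{y\ge0}\{S(y)-vy\}$ equals $L-Q(v_+)$ for $v\le\Omega$ and $-\infty$ for $v>\Omega$. By the Lipschitz bound, the shift by $2N\varrho$ changes $Q$ by $O(1)$. Hence

$$|\Phi_w(\omega)|+|\Phi_w'(\omega)|\le L^Ce^{-U(x)}e^{L-Q(\omega)}1\{\omega\le\Omega+1\},\qquad\omega\ge0. \tag{13}$$

*Step 3: counting sign changes.* Let $g=\hat\theta$ or $g\in\mathcal C$, and put $h=g-\theta$. Then $\|h\|\le2$. The function $G(u)=\int_0^ue^{-Q}\Phi_h\,d\omega$ satisfies

$$\sup_{0\le u\le\Omega}|G(u)|\le\Delta(g)+\Delta(\theta)\le\xi\,\varepsilon\sqrt\Omega,$$

where the random variable $\xi\ge1$ does not depend on $g$ and $\mathrm E\xi\le C$. By Parseval's identity,

$$\int hw=\frac1\pi\operatorname{Re}\Big(\int_0^\Omega\overline{\Phi_w}\,e^{Q}\,dG+\int_\Omega^\infty\overline{\Phi_w}\,\Phi_h\,d\omega\Big).$$

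Integrate the first term by parts and apply the Cauchy–Schwarz inequality to the second. Using (13), the bound on $Q'$ and $\varepsilon e^L=1$, we obtain

$$\Big|\int hPV\Big|\le\xi L^Ce^{-U(x)}\qquad\text{simultaneously for all }P. \tag{14}$$

On each of the $k$ intervals, $h^{(r)}=\mu_g\ge0$. Each of them thus splits into at most three pieces on which $h$ does not change sign. We can therefore choose $P$ so that $hP$ has one sign almost everywhere on $F$. Then (12) and (14) give

$$\int_F|h|\,|P|\,V\le\xi L^Ce^{-U(x)}.$$

Take $J$ and $t_*$ from (11). By (12) with $P=1$ and Lemma 2, we have $V\ge1/4$ on an interval $J'\subset J$ of length $cL^{-2}$. The polynomial $(t-t_*)P(t)$ is monic of degree at most $3k+1$, so the integral of its modulus over $J'$ is at least $c|J'|^{3k+2}$. It follows that $|h(x)|\le\xi L^Ce^{-U(x)}$. Taking expectations proves (i).

*Part (ii), step 1: an evaluation inequality.* Multiplying $P_0$ by $(t-x)/(2d)$, we may assume $P_0(x)=0$. Put $\eta=L^{-3}$. Let $E$ be the set of real points at distance at least $2\eta$ from $F$ and from the real zeros of $P_0$.

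Let $w\in L^2$ be real with spectrum in $[-\Omega,\Omega]$, and suppose that

$$\varepsilon^2\|K^{-1}w\|^2+\|w1_E\|^2\le1. \tag{15}$$

Fourier inversion gives $|w(z)|\le\sqrt\Omega\,e^{S(\operatorname{Im}z)}$. If $J\subset F^c$ has length $\kappa$, then $|J\setminus E|\le C\eta$, so Lemma 2 and (15) yield $\max_J|w|\le CL$. Thus $\log(|w|/CL)$ is a competitor in (4), and

$$|w(x)|\le B:=CLe^{U(x)}.$$

By the Hahn–Banach theorem there are $e_0\in L^2(\mathbb R)$ and $e\in L^2(E)$, both of norm at most $B$, such that

$$w(x)=\varepsilon\langle K^{-1}w,e_0\rangle-\langle w,e\rangle$$

for all $w$ with spectrum in $[-\Omega,\Omega]$. Let $\delta_x$ be the Dirac measure at $x$. The identity says that the part of $K(\delta_x+e)$ with these frequencies has norm at most $\varepsilon B$.

*Step 2: two alternatives.* Fix $\varphi_0,\varphi_1\in C_c^\infty(-1,1)$ with $\varphi_0(0)=1$ and $\varphi_1\ge|\varphi_0^{(r)}|$. Define

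$$\sigma_0=\varphi_0(\cdot/\eta)*(\delta_x+e),\qquad \sigma_1=\eta^{-r}\varphi_1(\cdot/\eta)*(\delta_x+e).$$

Then $\sigma_0(x)=1$ and $\|\sigma_j\|\le L^CB$. Since $e^{-Q}\le\varepsilon$ beyond $\Omega$, step 1 also gives $\|K\sigma_j\|\le\varepsilon L^CB$.

Let $E'$ be the $\eta$-neighbourhood of $E$. The contributions of $\delta_x$ to $\sigma_1$ and to $\sigma_1+\sigma_0^{(r)}$ are nonnegative. Hence both functions are at least $-L^CB\,1_{E'}$.

Define $h_1$ by $\Phi_{h_1}(\omega)=(-i\omega)^{-r}\Phi_{\sigma_1}(\omega)1\{|\omega|>1\}$. Then $h_1^{(r)}$ differs from $\sigma_1$ uniformly by at most $e^{Q(1)}\|K\sigma_1\|$. Fix $\varphi_2\in C_c^\infty(\mathbb R)$ with $\varphi_2^{(r)}=1$ on $I$, and put

$$h=h_1+e^{Q(1)}\|K\sigma_1\|\,\varphi_2.$$

Each of the smooth functions $\tilde h=h$ and $\tilde h=h+\sigma_0$ satisfies

$$\|\tilde h\|\le L^CB,\qquad\|K\tilde h\|\le\varepsilon L^CB,\qquad \tilde h^{(r)}\ge-L^CB\,1_{E'}\ \text{ on }I.$$

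On $E'\cap I$ we have $\mu_\theta(dt)\ge L^{-C}dt$, and moreover $\|\theta\|<1$. Take $\rho=L^{-C'}/B$ with $C'$ large. Then $g=\theta+\rho h$ and $g=\theta+\rho(h+\sigma_0)$ both lie in $\Theta$ and satisfy $\|K(g-\theta)\|\le\varepsilon$. Their values at $x$ differ by $\rho$, so one of them differs from $\theta(x)$ by at least $\rho/2$. Lemma 1 proves (ii). □

**Proof of Corollary 1.** (i) Here $S(y)=\max\{L,L|y|/\tau\}$. The two-constants theorem gives $U_F\le LH_F$ in the strip $|\operatorname{Im}z|<\tau$. By the maximum principle, $H_F(z)\ge|\operatorname{Im}z|/\tau$ there. Hence the function equal to $LH_F$ in the strip and to $L|\operatorname{Im}z|/\tau$ outside is subharmonic. It is a competitor in (4), so $U_F=LH_F$ in the strip.

For $F=I$, put $q=e^{-\pi d/\tau}$. The map

$$\zeta(z)=\Big(\frac{e^{\pi z/\tau}-q}{q^{-1}-e^{\pi z/\tau}}\Big)^{1/2}$$

takes the slit strip onto the right half-plane and the lines $\operatorname{Im}z=\pm\tau$ onto the segments $\pm i(q,1)$. Thus

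$$H_I(x)=\frac2\pi\Big(\arctan\frac1{\zeta(x)}-\arctan\frac q{\zeta(x)}\Big),$$

which simplifies to (5).

(ii) Here $\Omega=\sqrt{2L}/\tau$ and $S(y)=\Omega|y|+(\tau^2\Omega-|y|)_+^2/(2\tau^2)$. By definition $U_F\le\Omega m_F$. The maximum principle gives

$$m_F(z)\le m_I(z)=\operatorname{Re}\sqrt{d^2-z^2}\le\sqrt{d^2+(\operatorname{Im}z)^2}.$$

For small $\varepsilon$ we have $(\Omega-1)\sqrt{d^2+y^2}\le S(y)$ for all $y$, as one sees by separating the cases $|y|\le\tau^2\Omega/2$ and $|y|>\tau^2\Omega/2$. Hence $U_F\ge(\Omega-1)m_F$, and $U_F(x)=\Omega m_F(x)+O(1)$. □

Theorem 2 needs two further lemmas. For $u>0$, the harmonic measure at $0$ of $\mathbb C\setminus\{\omega\in\mathbb R:|\omega|\ge u\}$ is the image of an arcsine law under inversion. Its density is

$$p_u(\omega)=\frac{u}{\pi|\omega|\sqrt{\omega^2-u^2}},\qquad|\omega|>u.$$

Put $A(u)=\int Q_L\,p_u\,d\omega$, $A(0)=0$ and $\lambda(a,\omega)=a-\sqrt{(a^2-\omega^2)_+}$.

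**Lemma 3** *Under (6) the function $s$ is nonincreasing, $A(u)=\int_0^us$, and*
$$\Lambda(d)=\max_{u\ge0}\{A(u)-du\}=\int_d^\infty b(t)\,dt,$$
$$\int_0^\infty b(t)\,dt=L,\qquad\int_0^\infty\lambda(b(t),\omega)\,dt=Q_L(\omega).$$

**Proof.** The function $Q_L(\sqrt t)$ is continuous, concave, zero at $0$ and constant beyond $\Omega^2$. Hence

$$Q_L(\omega)=\frac12\int\min\{\omega^2,v^2\}\,\gamma(dv)$$

for a nonnegative measure $\gamma$ on $(0,\Omega]$. It follows that $s(u)=\frac2\pi\int\sqrt{(v^2-u^2)_+}\,\gamma(dv)$, which is nonincreasing.

A single $v$ contributes $\frac1\pi\int_0^{\pi/2}\min\{u^2/\sin^2t,\,v^2\}\,dt$ to $A(u)$. The derivative of this expression in $u$ is $\frac2\pi\sqrt{(v^2-u^2)_+}$. Thus $A(u)=\int_0^us$, and the formulas for $\Lambda$ follow from the monotonicity of $s$ and Fubini's theorem.

Finally, for $\omega\ge0$,

$$\int_0^\infty\sqrt{(b(t)^2-\omega^2)_+}\,dt=\int_\omega^\infty\frac{u\,s(u)}{\sqrt{u^2-\omega^2}}\,du=\frac12\int(v^2-\omega^2)_+\,\gamma(dv)=L-Q_L(\omega).$$

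This identity and its special case $\omega=0$ give the last two assertions. □

**Lemma 4** *Let $a$ be bounded, nonnegative and nondecreasing on $[0,T]$, and let $z_\omega$ solve (8). Then $\omega\mapsto z_\omega(T)/z_0(T)$ is the characteristic function of a symmetric unimodal law on $[-T,T]$. Moreover, with an absolute constant $C$,*
$$|z_\omega(T)|\le CT(1+|\omega|T)^{1/2}\exp\Big(-\int_0^T\lambda(a(t),\omega)\,dt\Big).$$

**Proof.** By scaling, let $T=1$. The solution depends continuously on $a\in L^1$, and symmetric unimodality is preserved under weak limits. We may therefore assume that $a$ is smooth and strictly increasing with $a(0)=0$.

The function $y(t)=z_\omega(t)\exp\int_0^ta$ satisfies $y''=(a^2+a'-\omega^2)y$, $y(0)=0$ and $y'(0)=1$. Equivalently,

$$y(t)=\frac{\sin\omega t}\omega+\int_0^t\frac{\sin\omega(t-v)}\omega\,(a^2+a')(v)\,y(v)\,dv.$$

Now $\sin(\omega t)/\omega$ is the Fourier transform of $\frac121_{[-t,t]}$, and $a^2+a'\ge0$. The Neumann series thus represents $y(1)$ as the transform of a positive mixture of convolutions of centred uniform densities whose half-widths add up to 1. Such convolutions are symmetric and unimodal by Wintner's theorem (see Dharmadhikari and Joag-Dev, 1988). This proves the first assertion.

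For the bound let $\omega>0$, write $\lambda(t)=\lambda(a(t),\omega)$, and put $Z(t)=z_\omega(t)\exp\int_0^t\lambda$. We must show that $|Z(1)|\le C(1+\omega)^{1/2}$. Let $t_1$ solve $a(t_1)=\omega$, with $t_1=1$ if there is no solution.

On $[0,t_1]$ we have $Z=y$. The energy $\mathcal E=y'^2+(\omega^2-a^2+1)y^2$ satisfies $\mathcal E(0)=1$ and

$$\mathcal E'=2(1+a')yy'-2aa'y^2\le\Big(1+\frac{a'}{\sqrt{\omega^2-a^2}}\Big)\mathcal E.$$

Hence $\mathcal E\le e^{1+\pi/2}$, and $|Z(t_1)|+|Z'(t_1)|\le C$.

If $t_1<1$, put $\nu=\sqrt{a^2-\omega^2}=a-\lambda$ on $[t_1,1]$. Since $\lambda^2-2a\lambda+\omega^2=0$, equation (8) becomes $Z''=-2\nu Z'+\lambda'Z$. As $\nu$ increases, the function $\mathcal J=|Z|+|Z'|/(2\nu+2)$ satisfies almost everywhere

$$\mathcal J'\le\frac{|Z'|}{\nu+1}+\frac{|\lambda'|\,|Z|}{2\nu+2}\le\Big(2+\frac{|\lambda'|}{2\nu+2}\Big)\mathcal J.$$

Here $\lambda$ decreases from $\omega$ and stays positive, and $\nu\ge\omega-\lambda$. Therefore $\int_{t_1}^1|\lambda'|/(2\nu+2)\le\frac12\log(1+\omega)$. Gronwall's inequality completes the proof. □

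**Proof of Theorem 2.** (i) By Lemma 4 and (9), $\chi$ is a symmetric unimodal $C^2$ density. It is supported in $[-T-4t_0,T+4t_0]\subset I$. We have $z_0(T)\ge t_0$. Since $\lambda(b,\omega)\le b$, Lemma 3 gives

$$\int_0^T\lambda(a(t),\omega)\,dt=\int_0^D\lambda(b(t),\omega)\,dt\ge Q_L(\omega)-\Lambda(D).$$

Consequently

$$|\Phi_\chi(\omega)|\le C\delta^{-1}(1+|\omega|d)^{1/2}(1+|\omega|\delta d)^{-4}e^{\Lambda(D)-Q_L(\omega)},$$

and integration yields

$$\|\chi\|_*+\|\chi_r\|_*\le C\delta^{-4}\varepsilon d^{-1/2}e^{\Lambda(D)}. \tag{16}$$

As an estimator of $\langle w,\theta\rangle$, the statistic $\tilde Y(w)$ has variance $\varepsilon^2\|K^{-1}w_\Omega\|^2$ and bias at most $\|w-w_\Omega\|$. Since $\varepsilon e^L=1$, its mean squared error is at most $\|w\|_*^2$.

By Taylor's formula and the symmetry and unimodality of $\chi$,

$$|\theta(0)-\langle\chi,\theta\rangle|\le\int\!\!\int_{|t|}^d(v-|t|)^{r-1}\chi(v)\,dv\,\mu_\theta(dt)\le d^r\int\chi\,d\mu_\theta=\langle\chi_r,\theta\rangle.$$

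Chebyshev's inequality, applied to $\tilde Y(\chi)$ and $\tilde Y(\chi_r)$, now shows that $\mathcal I_0$ is honest. The bound on its expected length follows from (16).

(ii) Let $w\in L^2$ vanish outside $I$, and let $u>0$. The function $\log|\Phi_w(z)|-d\operatorname{Re}\sqrt{u^2-z^2}$ is subharmonic off the two slits $\{\omega\in\mathbb R:|\omega|\ge u\}$. It is bounded above because $\operatorname{Re}\sqrt{u^2-z^2}\ge|\operatorname{Im}z|$. Hence

$$\log|\Phi_w(0)|\le du+\int p_u\log|\Phi_w|\,d\omega.$$

Apply Jensen's inequality to $|\Phi_w|^2e^{2Q_L}/p_u$. Since $\int p_u\log p_u=C-\log u$, we obtain

$$\Big|\int w\Big|\le B\|w\|_*,\qquad B=C\varepsilon^{-1}u^{-1/2}e^{du-A(u)}.$$

The Hahn–Banach theorem provides $h\in L^2$ with $h=1$ on $I$ and $\|\Phi_he^{L-Q_L}\|\le\sqrt{2\pi}\,B$. In particular $\|h\|\le B$ and $\|Kh\|\le\varepsilon B$. Lemma 1 applied to $g=\theta+h/(2B)$ gives

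$$\ell(\theta,0)\ge c\,\varepsilon\sqrt u\,e^{A(u)-du}.$$

Take $u=u_*+1/d$, where $u_*$ maximizes $A(u)-du$. As $A$ is nondecreasing, this proves (ii).

For the last assertion, note that $Db(D)\le\int_0^\infty b=L$. Hence $\Lambda(D)-\Lambda(d)\le\delta d\,b(D)\le\delta L/(1-\delta)\le2$. □

**Proof of Corollary 2.** By (6), $Q(\omega)\le Q(1)\omega^2$ for $\omega\ge1$. For $u\le2$ and $|\omega|\ge4$ we have $p_u(\omega)=u(\pi\omega^2)^{-1}(1+O(\omega^{-2}))$. Therefore

$$|A(u)-uR|\le C_2,\qquad 0\le u\le2,$$

with $C_2$ independent of $\varepsilon$. Also $R\to\infty$.

If $D\ge R+2C_2$, then $s(2)\le A(2)-A(1)\le D$. The maximum defining $\Lambda(D)$ is then attained in $[0,2]$, so $\Lambda(D)\le C_2$. Theorem 2 with $\delta=\eta/(2+2\eta)$ gives (i).

If $d\le(1-\eta)R$, then $\Lambda(d)\ge A(1)-d\ge\eta R-C_2$. Hence $\ell(\theta,0)/\varepsilon\ge cR^{-1/2}e^{\eta R}\to\infty$, which is (ii).

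In the Gaussian case $R=R_0-\tau^2/\pi$ for small $\varepsilon$, and $s(u)=(2\tau^2/\pi)\sqrt{(\Omega^2-u^2)_+}$. Thus $b(t)=\Omega\sqrt{(1-t^2/R_0^2)_+}$. Since $\Omega R_0=4L/\pi$,

$$L-\Lambda(\vartheta R_0)=\int_0^{\vartheta R_0}b(t)\,dt=\frac{2L}\pi\Big(\arcsin\vartheta+\vartheta\sqrt{1-\vartheta^2}\Big).$$

The last assertion of Theorem 2 gives (iii). □

**Proof of Theorem 3.** (i) Suppose that $f\in L^2$ is orthogonal to $Ke$ for every $e\in L^2$ vanishing on $I$. Then $w=K^*f$ is supported in $[-d,d]$. Since $|\Phi_w|\le Ce^{-Q}|\Phi_f|$,

$$\int\frac{\log|\Phi_w(\omega)|}{1+\omega^2}\,d\omega=-\infty.$$

By the theorem of Paley and Wiener, this integral is finite for every nonzero $w\in L^2$ of compact support. Hence $w=0$ and $f=0$, so the functions $Ke$ are dense in $L^2$. For every $\rho$ there is thus such an $e$ with $\|K(\rho1_I+e)\|\le\varepsilon$. Apply Lemma 1 to $g=\theta+\rho1_I+e$ and let $\rho\to\infty$.

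(ii) Put $Q_1(\omega)=Q(\omega)+|\omega|^{1/2}$. Then $Q_1(\omega)/\omega$ decreases and $\int_1^\infty Q_1(\omega)\omega^{-2}d\omega<\infty$. Under these conditions Ingham (1934) constructs, as an infinite convolution of uniform densities, a symmetric probability density $\varphi$ with arbitrarily small support and $\Phi_\varphi=O(e^{-Q_1})$. Take its support inside $\{|t|<(d-d')/2\}$.

Put $\psi=\varphi*1_{[-d_1,d_1]}$ with $d_1=(d+d')/2$. Then $0\le\psi\le1$, $\psi=1$ on $[-d',d']$, and $\psi$ has support in $I$. Let $\mathcal Th$ vanish outside $I$, and for $t\in I$ set

$$\mathcal Th(t)=\psi(t)h(t)-r\int_0^t\psi'h+(r-1)\int_0^t(t-v)\psi''(v)h(v)\,dv.$$

Then $\mathcal Th=h$ on $(-d',d')$ and $(\mathcal Th)^{(r)}=\psi h^{(r)}$ on $I$. Hence $\mu_{\tilde\theta}=(1-\psi)\mu_{\theta_0}+\psi\mu_\theta\ge0$, and $\tilde\theta$ has the stated properties.

We next show that $\|K\mathcal Th\|\le C_0\|Kh\|$. The norm $\|Kh\|$ is equivalent to $\|e^{-Q}\Phi_h\|$, and $Q$ is subadditive. By Young's inequality, multiplication by a function $m$ is therefore bounded in this norm whenever $e^Q\Phi_m\in L^1$. This applies to $\psi$. It also applies to the restrictions of $\psi'$ and $\psi''$ to either half-line, which are translates of $\pm\varphi$ and $\pm\varphi'$.

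By reflection, it remains to bound the operator $f\mapsto1_I(t)\int_{-d}^tf$ on functions $f$ supported in $[-d,d]$. The image of $f$ has Fourier transform

$$\frac{e^{i\omega d}\Phi_f(0)-\Phi_f(\omega)}{i\omega}.$$

It therefore suffices to bound $\Phi_f$ and $\Phi_f'$ on $[-1,1]$ by $C\|Kf\|$. For $j=0,1$ we have $t^jf=m_jf$ with $m_j=\varphi*(t^j1_{[-2d,2d]})$, and $e^Q\Phi_{m_j}\in L^2$. The required bound follows from the Cauchy–Schwarz inequality applied to $\Phi_{m_j}*\Phi_f$.

Thus $\mathcal B=K\mathcal TK^{-1}$ extends to an operator on $L^2$ of norm at most $C_0$. With an independent white noise $W'$, define

$$Y'(f)=Y(\mathcal B^*f)+\langle f,K(\theta_0-\mathcal T\theta_0)\rangle+\varepsilon\int(C_0^2-\mathcal B\mathcal B^*)^{1/2}f\,dW'.$$

This process is Gaussian and linear in $f$, with mean $\langle f,K\tilde\theta\rangle$ and variance $C_0^2\varepsilon^2\|f\|^2$. It is the required observation. □
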